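\documentclass[oneside,11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dir}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\err}{err}

\begin{document}

\title[Time-uniform error bounds and the log-Sobolev inequality]{Time-uniform Error Bounds for Sequential Monte Carlo Are Equivalent to a Logarithmic Sobolev Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65C05, 65C35, 60J25, 47D08}
\keywords{Sequential Monte Carlo, Feynman-Kac formula, hypercontractivity, logarithmic Sobolev inequality, tempering}

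\begin{abstract}
We show that the time-uniform error bounds for Feynman-Kac particle systems, classical under a two-sided Doeblin condition, hold under two-sided hypercontractivity of any strength. The rates are optimal, the constants are dimension-free, and the weights need only have bounded moments. For reversible dynamics we prove a converse: the particle system is accurate uniformly in time for all such weights if and only if the dynamics satisfies a logarithmic Sobolev inequality. For a fixed large number of particles, the running time required per step is of the order of the inverse log-Sobolev constant.
\end{abstract}

\maketitle

\section{Introduction}

Sequential Monte Carlo methods follow a sequence of probability measures $\mu_0,\mu_1,\ldots$ with a population of $N$ particles. In each step the particles are resampled according to a weight function and then moved by a Markov kernel. Particle filters, Diffusion Monte Carlo and Sequential MCMC \cite{DDJ} are all of this form. Resampling lets errors accumulate, while the Markov moves wash them out. The basic theoretical question is how much mixing is needed for the second effect to win, so that the error stays of order $N^{-1/2}$ however many steps are taken.

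The classical answer is due to Del Moral, Guionnet and Miclo \cite{DG,DMi,DM}. It suffices that the weights are bounded above and below and that the transition probabilities from any two points are comparable. The latter condition deteriorates exponentially under taking products and is of little use in high dimensions. Eberle and Marinelli \cite{EM} and Schweizer \cite{S} therefore proposed to work with spectral gaps and logarithmic Sobolev inequalities, which are stable under products. This came at a price. The bounds of \cite{S} require bounded weights, MCMC runs whose length exceeds a threshold, and a number of particles proportional to the number $n$ of steps. Hyperboundedness enters there as a device for closing an estimate, and it was not clear whether it has anything to do with the behavior of the algorithm.

This paper shows that it is exactly the relevant property. Our first main result, Theorem \ref{main}, assumes a forward and a reverse hypercontractive inequality with arbitrary exponents, and an upper bound on one sufficiently high moment of the weights. It gives the conclusions of the classical theory: an error of order $N^{-1/2}$ and a bias of order $N^{-1}$, both uniformly in $n$, and a relative variance of at most $(1+C/N)^n-1$ for the normalizing constant. The constants depend only on those in the hypotheses. In particular, under a logarithmic Sobolev inequality an arbitrarily short run per step is enough. If the runs are longer, any moment of order $p>2$ suffices and the constants are polynomial (Theorem \ref{long}).

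Our second main result, Theorem \ref{iff}, contains the converse. Let the particles move for time $t$ per step with a reversible dynamics whose log-Sobolev constant is $a^*\ge0$. Fix $p>2$ and allow all weights with $\|g\|_p\le2\|g\|_1$. Let $t^*$ be the infimum of the running times for which $N$ particles estimate all probabilities, at all times, with mean error below $1/4$. Once $N$ exceeds an absolute constant,
\[
\frac{(2N)^{-C_p}}{a^*}\;\le\;t^*\;\le\;\frac{C_p}{a^*},
\]
where $C_p$ depends only on $p$. So either the error has the Monte Carlo rate uniformly in time, or no number of particles and no running time bring the worst-case error below $1/4$. The logarithmic Sobolev inequality decides which case occurs.

Most work beyond the classical conditions uses drift and local minorization. Whiteley \cite{W12,W13} and Douc, Moulines and Olsson \cite{DMO} obtained in this way error bounds for tempering and time-uniform control of asymptotic variances. Van Handel \cite{vH} treated time averages, and Rousset \cite{R} bounded potentials whose ground state is bounded above and below. Time-uniform bounds for unbounded potentials are due to Caffarel, Del Moral and de Montella \cite{CDM} and, with the rate $N^{-1/2}$, to Del Moral, Gerber and Jasra \cite{DGJ}. The latter result is the closest to Theorem \ref{main}. It concerns time-homogeneous models on locally compact spaces and assumes bounded weights, local bounds on transition densities, Lyapunov conditions and a lower bound on the ground state. Del Moral and Gerber \cite{DGe} allow time-inhomogeneous models, with $N$ growing like $\log n$. We use neither densities nor Lyapunov functions, and our results cover kernels whose transition probabilities are mutually singular.

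A second line of work obtains dimension-free bounds by letting the kernels mix almost completely. Marion, Mathews and Schmidler \cite{MMS} need $N\gtrsim\log n$ and mixing to accuracy $1/(Nn)$ in every step; see also Le Fay, Chopin and Vihola \cite{LCV}. Lee and Santana-Gijzen \cite{LS} extend the method of \cite{S} to mixtures, with $N\gtrsim n$. We know of no earlier result that deduces a logarithmic Sobolev inequality from the accuracy of a resampling algorithm. On the level of linear operators, the link between hypercontractivity and perturbations by unbounded potentials is classical \cite{SH,G75,DS}, and it guided our choice of the class of weights.

Our results have some limits. They concern global mixing and give nothing new for well-separated modes. For short runs the constants are far too large to be of numerical use. The converse is a worst-case statement over weights for a fixed dynamics, and a particular sequence of weights may need less.

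Section \ref{prelim} sets up the model. Section \ref{bounds} derives time-uniform bounds from stability of the Feynman-Kac propagators, and Section \ref{stab} proves this stability. Section \ref{lsi} treats long runs and the equivalence with the logarithmic Sobolev inequality. Section \ref{dim} turns to Sequential MCMC and to the dependence on the dimension.

\section{Preliminaries}\label{prelim}

\subsection{The Measure-Valued Model}

Let $(E_k)_{k\ge0}$ be Polish spaces and $\mu_0$ a probability measure on $E_0$. Let $g_k:E_k\to(0,\infty)$ be measurable and let $K_k$ be a Markov kernel from $E_{k-1}$ to $E_k$. Writing $\mu(f)$ for integrals, we set
\[
\hat\mu_{k+1}(f)=\frac{\mu_k(g_kf)}{\mu_k(g_k)},\qquad \mu_{k+1}=\hat\mu_{k+1}K_{k+1}.
\]
Under our hypotheses $\mu_k(g_k)$ is finite, as the inductions in Lemma \ref{compare} and Theorem \ref{long} show. Put $\bar g_k=g_k/\mu_k(g_k)$. The Feynman-Kac propagators are
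\[
q_{k,k+1}f=\bar g_kK_{k+1}f,\qquad q_{j,k}=q_{j,j+1}\cdots q_{k-1,k},\qquad q_{k,k}f=f,
\]
and they satisfy $\mu_j(q_{j,k}f)=\mu_k(f)$.

\subsection{The Interacting Particle System}

The particles $\xi_0^1,\ldots,\xi_0^N$ are independent with law $\mu_0$. Given the particles at time $k$, let
\[
\eta_k=\frac1N\sum_{i=1}^N\delta_{\xi_k^i},\qquad \hat\eta_{k+1}(f)=\frac{\eta_k(g_kf)}{\eta_k(g_k)}.
\]
We draw $\hat\xi_{k+1}^1,\ldots,\hat\xi_{k+1}^N$ independently from $\hat\eta_{k+1}$ and move them independently with $K_{k+1}$ to obtain $\xi_{k+1}$. Let $\F_k=\sigma(\xi_0,\ldots,\xi_k)$, with $\F_{-1}$ trivial. Given $\F_{k-1}$, the $\xi_k^i$ are independent with law $\Phi_k=\hat\eta_kK_k$, where $\Phi_0=\mu_0$. By the Marcinkiewicz-Zygmund inequality, the local errors $\zeta_k=\eta_k-\Phi_k$ satisfy
\begin{equation}\label{MZ}
\E|\zeta_k(f)|^m\le C_mN^{-m/2}\,\E\,\eta_k(|f|^m),\qquad m\ge2.
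\end{equation}

Let $\varphi_{j,k}=\prod_{i=j}^{k-1}\eta_i(\bar g_i)$, which is $\F_{k-1}$-measurable. The variable $\varphi_n=\varphi_{0,n}$ is the usual unbiased estimate of the normalizing constant divided by its true value. The definitions give
\begin{equation}\label{step}
\varphi_{j,i+1}\Phi_{i+1}(f)=\varphi_{j,i}\,\eta_i(q_{i,i+1}f),
\end{equation}
and hence the standard telescoping identity (cf.\ \cite{DMi})
\begin{equation}\label{tele}
\varphi_{j,k}\,\eta_k(f)=\Phi_j(q_{j,k}f)+\sum_{i=j}^k\varphi_{j,i}\,\zeta_i(q_{i,k}f).
\end{equation}

\subsection{Hypercontractive Mixing}

We fix reference probability measures $\pi_k$ on $E_k$ with $\pi_0=\mu_0$. For a function on $E_k$, $\|f\|_s$ is its norm in $L_s(\pi_k)$. For a random variable we write $\|X\|_{\PP,r}=\E[|X|^r]^{1/r}$. In applications $\pi_k$ is either a common invariant measure of the kernels or $\mu_k$ itself.

\begin{ass}\label{mix}
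There are $\sigma\in(1,4]$, $b\ge1$ and $\theta\ge1$ such that for all $k\ge1$, all functions $f$ and all sets $A$, $B$,
\begin{align}
\|K_kf\|_{2\sigma}&\le\theta\|f\|_2,\label{Hplus}\\
\pi_{k-1}(1_AK_k1_B)&\ge\theta^{-1}\big(\pi_{k-1}(A)\,\pi_k(B)\big)^b.\label{Hminus}
\end{align}
\end{ass}

\begin{ass}\label{wt}
There are $p\ge2$ and $\gamma\ge1$ with $\|g_k\|_p\le\gamma\|g_k\|_1<\infty$ for all $k$.
\end{ass}

The classical conditions $K_k(x,\cdot)\le\theta K_k(x',\cdot)$ and $g_k(x)\le\gamma g_k(x')$ are a special case. A model with only $n$ steps is included by taking $g_k=1$ and $K_{k+1}(x,\cdot)=\pi_{k+1}=\pi_n$ for $k\ge n$.

We normalize $\pi_k(g_k)=1$. By the Paley-Zygmund inequality, Assumption \ref{wt} implies
\begin{equation}\label{PZ}
\pi_k(G_k)\ge2\delta,\qquad\text{where } G_k=\{g_k\ge\tfrac12\},\quad\delta=\frac1{8\gamma^2}.
\end{equation}
Taking $A=\{K_k1_B\le x\}$ in \eqref{Hminus} gives
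\begin{equation}\label{tail}
\pi_{k-1}(K_k1_B\le x)\le(\theta x)^{1/b}/\pi_k(B).
\end{equation}
The next lemma says that, whatever the weights are, the particles avoid sets whose measure is a large negative power of $N$.

\begin{lem}\label{apriori}
Assume \eqref{Hplus} and let $\alpha=\sigma/(\sigma-1)$. For all $k$ and $f\ge0$, both $\E\,\eta_k(f)$ and $\E\,\hat\eta_{k+1}(f)$ are at most $(\theta N)^\alpha\|f\|_2$. Consequently, for $m\ge2$,
\begin{equation}\label{crude}
\E|\Phi_k(f)|^m+\E|\eta_k(f)|^m+N^{m/2}\,\E|\zeta_k(f)|^m\le C_m(\theta N)^\alpha\|f\|_{2m}^m.
\end{equation}
\end{lem}

\begin{proof}
Let $L=(\theta N)^\alpha/N\ge1$. We show $\E\,\eta_k(f)\le L\|f\|_2$ by induction, the case $k=0$ being clear. Since $\hat\eta_{k+1}\le N\eta_k$, the hypothesis gives $\E\,\hat\eta_{k+1}(f)\le NL\|f\|_2$. By Jensen's inequality,
\[
\E\,\eta_{k+1}(f)\le\big(\E\,\hat\eta_{k+1}((K_{k+1}f)^\sigma)\big)^{1/\sigma}\le(NL)^{1/\sigma}\theta\|f\|_2=L\|f\|_2 .
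\]
The bound \eqref{crude} follows from Jensen's inequality and \eqref{MZ}.
\end{proof}

\section{Time-uniform Error Bounds}\label{bounds}

Fix $r\ge2$ and define
\begin{equation}\label{exps}
M=\alpha+r+1,\qquad D=(4b+1)(\alpha+M)+5,\qquad s_0=16(M+\alpha+2D+4).
\end{equation}
These exponents depend only on $\sigma$, $b$ and $r$. Throughout this section we assume Assumption \ref{mix} and the following stability property, which is verified in Section \ref{stab}.

\begin{ass}\label{st}
There are $R\ge1$ and $\lambda\in(0,1)$ such that $|\mu_k(f)|\le R\|f\|_4$ and, for $s\in\{s_0,rs_0\}$ and $j\le k$,
\[
\|q_{j,k}f\|_s\le R\|f\|_s,\qquad\qquad \|q_{j,k}f\|_s\le R\lambda^{k-j}\|f\|_s\quad\text{if }\mu_k(f)=0.
\]
\end{ass}

In this section, constants $C$ and the meaning of ``large $N$'' depend only on $\sigma,b,\theta,r,R,\lambda$. We put $\kappa=\sqrt\lambda$.

To use \eqref{tele} one has to divide by $\varphi_{j,k}$. Over an infinite horizon the population will sometimes be caught in a region of small weights, where $\varphi_{j,k}$ decays exponentially, and resampling can hold it there for a long time. We show that it leaves such a state at a rate of about $N^{-D}$ and enters it at a much smaller rate. The first lemma deals with leaving.

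\begin{lem}\label{recover}
For $j\ge1$ let $S_j\in\F_{j+N-1}$ be the event that $\varphi_{j,i}\ge N\kappa^{i-j}$ for some $j<i\le j+N$, and let $p_j=\PP[S_j\,|\,\F_{j-1}]$. For large $N$,
\[
\PP[p_j<N^{-D}]\le CN^{-M}.
\]
\end{lem}

\begin{proof}
Let $k=j+N$, $h_i=q_{i,k}1$ and $Y_i=\varphi_{j,i}\Phi_i(h_i)$ for $j\le i\le k$. By \eqref{step}, $Y_{i+1}=\varphi_{j,i}\eta_i(h_i)$. Hence $Y$ is a nonnegative martingale for the filtration $(\F_{i-1})_i$, and $Y_k=\varphi_{j,k}$. The first time $\tau>j$ with $\varphi_{j,\tau}\ge N\kappa^{\tau-j}$ is a stopping time for this filtration. On $S_j$ we have $\varphi_{j,\tau-1}\le N$, so $Y_\tau\le NH$ with $H=\sum_{i=j}^{k-1}\eta_i(h_i)$. Off $S_j$ we have $Y_k<N\kappa^N$. Optional stopping and the Cauchy-Schwarz inequality give
\begin{equation}\label{os}
\Phi_j(h_j)\le N\kappa^N+N\,p_j^{1/2}\,\E[H^2\,|\,\F_{j-1}]^{1/2}.
\end{equation}
By \eqref{crude}, $\E H^2\le CN^{2+\alpha}$. Thus $\E[H^2|\F_{j-1}]\le N^{2+\alpha+M}$ outside an event of probability $CN^{-M}$.

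To bound $\Phi_j(h_j)$ from below, let $B=\{h_j\ge1/2\}$. Since $\mu_j(h_j)=1$,
\[
\tfrac12\le\mu_j(h_j1_B)\le R\|h_j\|_8\,\pi_j(B)^{1/8}\le R^2\pi_j(B)^{1/8}.
\]
Let $x=N^{-2b(\alpha+M)}$. Lemma \ref{apriori} and \eqref{tail} give
\[
\E\,\hat\eta_j(K_j1_B\le x)\le CN^\alpha x^{1/(2b)}=CN^{-M}.
\]
So outside an event of probability $CN^{-M}$ we have $\hat\eta_j(K_j1_B>x)\ge1/2$, and then $\Phi_j(h_j)\ge x/4$. For large $N$ we have $N\kappa^N\le x/8$. Off the two exceptional events, \eqref{os} therefore yields $p_j\ge(x/8)^2N^{-4-\alpha-M}\ge N^{-D}$.
\end{proof}

\begin{prop}\label{key}
For all $n$ and $N$,
\[
\PP\big[|\eta_n(\bar g_n)-1|>N^{-1/4}\big]\le CN^{-M}.
\]
\end{prop}

\begin{proof}
We may assume that $N$ is large. The functions $f_k=\bar g_k-1=q_{k,k+1}1-1$ satisfy $\mu_k(f_k)=0$ and $\|f_k\|_{s_0}\le R+1$. Let $J=\lceil N^{D+1}\rceil$ and $T=JN$. Let $\Omega_0$ be the event that for all $i,k$ with $\max(0,n-T)\le i\le k\le n$,
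\[
|\Phi_i(q_{i,k}f_k)|\le N^{1/8}\lambda^{k-i},\qquad|\zeta_i(q_{i,k}f_k)|\le N^{-3/8}\lambda^{k-i}.
\]
Assumption \ref{st}, Markov's inequality and \eqref{crude} with $m=s_0/2$ give
\[
\PP[\Omega_0^c]\le CT^2N^{\alpha-s_0/16}\le CN^{-M}.
\]

For $\max(0,n-T)\le j\le k\le n$ define the discounted maximum
\[
\psi_{j,k}=\max\Big(N\kappa^{k-j},\ \max_{j\le i\le k}\kappa^{k-i}\varphi_{j,i}\Big).
\]
On $\Omega_0$, \eqref{tele} and $\lambda=\kappa^2$ imply
\begin{equation}\label{absorb}
\varphi_{j,k}|\eta_k(f_k)|\le\Big(N^{-7/8}+\frac{N^{-3/8}}{1-\kappa}\Big)\psi_{j,k}\le N^{-1/4}\psi_{j,k}.
\end{equation}
Suppose that $\varphi_{j,k}=\psi_{j,k}$. Then $|\eta_k(f_k)|\le N^{-1/4}$, and so
\[
\varphi_{j,k+1}\ge(1-N^{-1/4})\varphi_{j,k}\ge\kappa\psi_{j,k}.
\]
As $\psi_{j,k+1}=\max(\kappa\psi_{j,k},\varphi_{j,k+1})$, we get $\varphi_{j,k+1}=\psi_{j,k+1}$. Thus on $\Omega_0$ the equality, once attained, persists up to time $n$ and gives $|\eta_n(f_n)|\le N^{-1/4}$. It remains to see that it is attained.

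If $n\le T$, take $j=0$. The first term of \eqref{tele} is then $\mu_k(f_k)=0$, so \eqref{absorb} remains true when $N\kappa^k$ is dropped from the definition of $\psi_{0,k}$. With this definition equality holds at $k=0$.

If $n>T$, consider the $J$ times $j=n-T+lN$, $0\le l<J$. If $S_j$ occurs for one of them, equality holds at the first $k$ with $\varphi_{j,k}\ge N\kappa^{k-j}$. By Lemma \ref{recover} and Markov's inequality, with probability at least $1-CN^{-M}$ at least half of these times have $p_j\ge N^{-D}$, in which case $\sum_jp_j\ge N/2$. Successive conditioning shows $\E\prod_j1_{S_j^c}\,e^{p_j}\le1$. Hence the probability that no $S_j$ occurs is at most $CN^{-M}+e^{-N/2}$.
\end{proof}

\begin{thm}\label{generic}
Under Assumptions \ref{mix} and \ref{st}, for all $n$, $N$ and $f$,
\[
\|\eta_n(f)-\mu_n(f)\|_{\PP,r}\le\frac{C\|f\|_{rs_0}}{\sqrt N},\qquad|\E\,\eta_n(f)-\mu_n(f)|\le\frac{C\|f\|_{rs_0}}N.
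\]
\end{thm}

\begin{proof}
We may assume $\mu_n(f)=0$. For bounded $N$ both claims follow from \eqref{crude}, so let $N$ be large. Put $\ell=\lfloor N^{1/4}/4\rfloor$ and $j=\max(0,n-\ell)$. Let $\Omega_1$ be the event that $|\eta_i(\bar g_i)-1|\le N^{-1/4}$ for $j\le i<n$. Proposition \ref{key} gives $\PP[\Omega_1^c]\le CN^{1-M}$, and on $\Omega_1$ we have $\varphi_{j,i}\in[\frac12,2]$ for $j\le i\le n$. By \eqref{tele},
\[
\|\eta_n(f)\|_{\PP,r}\le\|\eta_n(f)\|_{\PP,2r}\,\PP[\Omega_1^c]^{\frac1{2r}}+2\|\Phi_j(q_{j,n}f)\|_{\PP,r}+4\sum_{i=j}^n\|\zeta_i(q_{i,n}f)\|_{\PP,r}.
\]
By \eqref{crude}, the first term is at most $CN^{(\alpha+1-M)/(2r)}\|f\|_{s_0}=CN^{-1/2}\|f\|_{s_0}$. The second vanishes if $j=0$ and is at most $CN^{\alpha/r}\lambda^\ell\|f\|_{s_0}$ otherwise. Therefore
\begin{equation}\label{two}
\|\eta_n(f)\|_{\PP,r}\le CN^{-1/2}\|f\|_{s_0}+4\sum_{i=0}^n\|\zeta_i(q_{i,n}f)\|_{\PP,r}.
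\end{equation}

We use \eqref{two} twice. First, \eqref{crude} with $m=s_0/2$ gives $\|\zeta_i(F)\|_{\PP,r}\le C\|F\|_{s_0}$. By the geometric decay in Assumption \ref{st}, the right side of \eqref{two} is then at most $C\|f\|_{s_0}$. After centering, this shows $\E\,\eta_i(F)\le C\|F\|_{s_0}$ for all $i$ and all $F\ge0$, with no power of $N$. Now \eqref{MZ} gives the better estimate $\|\zeta_i(F)\|_{\PP,r}\le CN^{-1/2}\|F\|_{rs_0}$. Inserting it in \eqref{two} proves the first claim.

For the bias let $F_i=q_{i,n}f$, so that $\mu_i(F_i)=0$. Since $\eta_i(F_i)=\eta_i(\bar g_i)\Phi_{i+1}(F_{i+1})$ and $\E\,\eta_0(F_0)=0$,
\[
\E\,\eta_n(f)=\sum_{i<n}\E\big[\eta_{i+1}(F_{i+1})-\eta_i(F_i)\big]=\sum_{i<n}\E\big[\eta_{i+1}(F_{i+1})\,(1-\eta_i(\bar g_i))\big].
\]
By the Cauchy-Schwarz inequality and the first claim, the $i$-th term is at most $C\lambda^{n-i-1}\|f\|_{rs_0}/N$ in absolute value.
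\end{proof}

\section{$L_p$-stability}\label{stab}

The stability bounds in \cite{EM,S} require that the kernels contract more than the weights expand. We now show that no such competition takes place under Assumption \ref{mix}.

In this section Assumptions \ref{mix} and \ref{wt} hold, $\varrho=\sqrt\sigma\le2$, and $s$ is an exponent with
\begin{equation}\label{srange}
s\ge4,\qquad p\ge\sigma s/(\varrho-1).
\end{equation}
Constants $c,C>0$ depend only on $\sigma,b,\theta,\gamma,s$. Jensen's inequality extends \eqref{Hplus} to $\|K_kf\|_{\sigma u}\le\theta\|f\|_u$ for all $u\ge2$. H\"older's inequality then gives
\begin{equation}\label{gain}
\|g_kK_{k+1}f\|_{\varrho u}\le\gamma\theta\|f\|_u,\qquad2\le u\le s.
\end{equation}

\subsection{Comparison with the Reference Measures}

\begin{lem}\label{compare}
For all $k$, all $f\ge0$ and all sets $B$,
\[
c\le\mu_k(g_k)\le C,\qquad\mu_k(f)\le C\|f\|_{s/\varrho},\qquad\mu_k(B)\ge c\,\pi_k(B)^b.
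\]
\end{lem}

\begin{proof}
Let $z_k=\mu_k(g_k)$ and
\[
U_k=\sup\{\mu_k(f):f\ge0,\ \|f\|_s\le1\},\qquad \ell_k=\inf\{\mu_k(B):\pi_k(B)\ge\delta\}.
\]
Then $\ell_k\le1\le U_k$ and $\ell_k/2\le z_k\le\gamma U_k$. We bound $U_k/\ell_k$ by induction, starting from $U_0/\ell_0\le1/\delta$. Write $K=K_{k+1}$.

Let $\pi_{k+1}(B)=\beta>0$. By \eqref{tail},
\begin{equation}\label{half}
K1_B>\theta^{-1}(\delta\beta/2)^b\quad\text{outside a set of $\pi_k$-measure at most }\delta/2.
\end{equation}
Together with \eqref{PZ}, this shows that $g_kK1_B\ge c\beta^b$ on a set of measure at least $\delta$. Hence
\begin{equation}\label{low}
z_k\,\mu_{k+1}(B)\ge c\beta^b\ell_k,\qquad\text{and so}\qquad z_k\ell_{k+1}\ge c_0\ell_k
\end{equation}
for a constant $c_0>0$.

Now let $f\ge0$ with $\|f\|_s\le1$, let $\pi_{k+1}(B)\ge\delta$, and let $y\in(0,1)$. By Markov's inequality and \eqref{tail}, the set
\[
A=\{Kf>\theta/y\}\cup\{K1_B\le(\delta y)^b/\theta\}
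\]
has $\pi_k(A)\le2y$. Off $A$ we have $Kf\le T\,K1_B$ with $T=\theta^2y^{-1}(\delta y)^{-b}$. Using \eqref{gain} and H\"older's inequality on $A$,
\[
z_k\,\mu_{k+1}(f)\le Tz_k\,\mu_{k+1}(B)+U_k\,\gamma\theta\,(2y)^{(1-1/\varrho)/s}.
\]
Fix $y$ so small that the last term is at most $c_0U_k/2$. Optimizing over $f$ and $B$ and using \eqref{low}, we obtain
\[
\frac{U_{k+1}}{\ell_{k+1}}\le T+\frac12\,\frac{U_k}{\ell_k}.
\]
Thus $U_k\le C$ and $\ell_k\ge c$ for all $k$, which gives the bounds on $z_k$. The other two claims are trivial for $k=0$. For $k\ge1$ they follow from \eqref{gain} with $u=s/\varrho$ and from \eqref{low}.
\end{proof}

\subsection{Stability of the Propagators}

The norm $\mu_k(|f|)$ does not increase under the propagators. We combine it with $\|f\|_s$ in an inequality of Doeblin-Fortet type and a local contraction estimate.

\begin{lem}\label{onestep}
There are constants $C_1\ge1$ and $c_1\in(0,1)$ such that for all $k$ and $f$,
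\begin{equation}\label{DF}
\|q_{k,k+1}f\|_s\le\tfrac12\|f\|_s+C_1\mu_{k+1}(|f|).
\end{equation}
If moreover $\mu_{k+1}(f)=0$ and $\|f\|_s\le4C_1\mu_{k+1}(|f|)$, then
\begin{equation}\label{doe}
\mu_k(|q_{k,k+1}f|)\le(1-c_1)\,\mu_{k+1}(|f|).
\end{equation}
\end{lem}

\begin{proof}
Write $q=q_{k,k+1}$. By \eqref{gain} and Lemma \ref{compare}, $\|qf\|_s\le C\|f\|_{s/\varrho}$. For $T>0$ the set $\{|f|>T\mu_{k+1}(|f|)\}$ has $\mu_{k+1}$-measure at most $1/T$, and hence $\pi_{k+1}$-measure at most $(C/T)^{1/b}$. By H\"older's inequality,
\[
\|f\|_{s/\varrho}\le T\mu_{k+1}(|f|)+(C/T)^{(\varrho-1)/(bs)}\|f\|_s.
\]
Choosing $T$ large gives \eqref{DF}.

For \eqref{doe}, normalize $\mu_{k+1}(f_+)=\mu_{k+1}(f_-)=1$, so that $\|f\|_s\le8C_1$. The sets $B_\pm=\{f_\pm\ge1/2\}$ satisfy
\[
\tfrac12\le\mu_{k+1}(f_\pm1_{B_\pm})\le C\|f\|_s\,\pi_{k+1}(B_\pm)^{(\varrho-1)/s},
\]
so $\pi_{k+1}(B_\pm)\ge c$. Apply \eqref{half} to both sets and use \eqref{PZ}. This gives $\min(qf_+,qf_-)\ge c$ on a set of $\pi_k$-measure at least $\delta$, whose $\mu_k$-measure is at least $c\delta^b$. The claim follows from
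\[
\mu_k(|qf|)=2-2\mu_k(\min(qf_+,qf_-)).\qedhere
\]
\end{proof}

\begin{thm}\label{stable}
Under Assumptions \ref{mix} and \ref{wt} and condition \eqref{srange}, there are $R\ge1$ and $\lambda\in(0,1)$, depending only on $\sigma,b,\theta,\gamma,s$, such that for $j<k$,
\[
\|q_{j,k}f\|_{\varrho s}\le R\|f\|_s,\qquad\qquad\|q_{j,k}f\|_s\le R\lambda^{k-j}\|f\|_s\quad\text{if }\mu_k(f)=0.
\]
\end{thm}

\begin{proof}
Iterating \eqref{DF} gives $\|q_{j+1,k}f\|_s\le\|f\|_s+2C_1\mu_k(|f|)\le C\|f\|_s$. One more step with \eqref{gain} proves the first bound.

For the second we use a weighted norm, as in the proof of Harris' theorem by Hairer and Mattingly \cite{HM}. Let $V_k(f)=\mu_k(|f|)+\omega\|f\|_s$ with $\omega=c_1/(2C_1)$. Take $f$ with $\mu_{k+1}(f)=0$ and put $x=\mu_{k+1}(|f|)$, $y=\|f\|_s$. If $y\le4C_1x$, Lemma \ref{onestep} gives
\[
V_k(q_{k,k+1}f)\le(1-c_1/2)x+\omega y/2\le(1-c_1/2)V_{k+1}(f).
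\]
If $y>4C_1x$, then $V_{k+1}(f)\le3\omega y/(2c_1)$, and \eqref{DF} gives
\[
V_k(q_{k,k+1}f)\le x+3\omega y/4\le(1-c_1/6)V_{k+1}(f).
\]
The propagators preserve centering, and $V_k$ is equivalent to $\|\cdot\|_s$ uniformly in $k$. So we may take $\lambda=1-c_1/6$.
\end{proof}

We can now state the first main result.

\begin{thm}\label{main}
Let Assumption \ref{mix} hold and let $r\ge2$. Let Assumption \ref{wt} hold with
\[
p\ge p_0(\sigma,b,r)=\frac{\sigma rs_0}{\sqrt\sigma-1},
\]
where $s_0$ is given by \eqref{exps}. Then there is a constant $C$, depending only on $\sigma,b,\theta,\gamma,r$, such that for all $n\ge0$, $N\ge1$ and $f\in L_p(\pi_n)$,
\[
\|\eta_n(f)-\mu_n(f)\|_{\PP,r}\le\frac{C\|f\|_p}{\sqrt N},\qquad|\E\,\eta_n(f)-\mu_n(f)|\le\frac{C\|f\|_p}N,
\]
and
\[
\Var(\varphi_n)\le\Big(1+\frac CN\Big)^n-1.
\]
Moreover, $\|\hat\eta_{n+1}(f)-\hat\mu_{n+1}(f)\|_{\PP,r}\le CN^{-1/2}\sup|f|$.
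\end{thm}

\begin{proof}
Lemma \ref{compare} and Theorem \ref{stable}, applied with $s=4$, $s_0$ and $rs_0$, verify Assumption \ref{st}. Theorem \ref{generic} gives the first two bounds. It also gives the last one, because for $\hat\mu_{n+1}(f)=0$ we have $\mu_n(\bar g_nf)=0$ and
\[
|\hat\eta_{n+1}(f)|\le|\eta_n(\bar g_nf)|+|\eta_n(\bar g_n)-1|\sup|f|.
\]

For the variance we use the coalescence recursion behind \cite{CDG}. Let $\nu_k=\varphi_k\eta_k$ and $Y_k(F)=\E[\varphi_k\nu_k(F)]$. For $F,F'\ge0$, conditional independence and \eqref{step} give
\[
\E[\nu_k(F)\nu_k(F')]\le\E[\nu_{k-1}(q_{k-1,k}F)\,\nu_{k-1}(q_{k-1,k}F')]+N^{-1}Y_k(FF').
\]
The last term can be omitted if $F'=1$, and for $k=0$ the first term is $\mu_0(F)\mu_0(F')$. Iterating,
\[
Y_n(F)\le\mu_n(F)+\frac1N\sum_{j<n}Y_j(q_{j,n}1\cdot q_{j,n}F).
\]
Since $4\varrho/(\varrho-1)\le8\alpha\le s_0$, Theorem \ref{stable} shows that for $j<n$,
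\[
\|q_{j,n}1\cdot q_{j,n}F\|_4\le\|q_{j,n}1\|_{s_0}\|q_{j,n}F\|_{4\varrho}\le R^2\|F\|_4 .
\]
So $y_n=\sup\{Y_n(F):F\ge0,\|F\|_4\le1\}$ satisfies $y_n\le R+R^2N^{-1}\sum_{j<n}y_j$, whence $y_n\le R(1+R^2/N)^n$. Finally,
\[
\Var(\varphi_n)=Y_n(1)-1\le\frac{R^2}N\sum_{j<n}y_j\le R\big((1+R^2/N)^n-1\big)\le(1+R^3/N)^n-1.\qedhere
\]
\end{proof}

\section{Error Bounds and Logarithmic Sobolev Inequalities}\label{lsi}

\subsection{Long Runs and Few Moments}

The exponent $p_0$ is large. For kernels that mix well, a direct contraction argument needs little more than two moments.

\begin{thm}\label{long}
Let Assumption \ref{wt} hold with $p\in(2,4]$, and put $u=4p/(p-2)$ and $v=u/(u-2)$. Suppose that for some $\varepsilon\ge0$ and $\theta\ge1$, and for all $k$, $f$ and $B$,
\begin{equation}\label{strong}
\|K_kf-\pi_k(f)\|_{2u}\le\varepsilon\|f\|_v,\qquad\|1/K_k1_B\|_{2u}\le\theta\,\pi_k(B)^{-2}.
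\end{equation}
There is an absolute constant $C_0$ such that, if $\varepsilon\le(2\gamma\theta)^{-C_0}$, then for all $n$, $N$ and $f$,
\[
\E|\eta_n(f)-\mu_n(f)|^2+\E|\hat\eta_{n+1}(f)-\hat\mu_{n+1}(f)|^2\le\frac{(2\gamma\theta)^{C_0}\|f\|_u^2}N.
\]
\end{thm}

\begin{proof}
We write $\Gamma$ for powers of $2\gamma\theta$ with absolute exponents, which may change from line to line. Note that $1/p+2/u=1/2$, $1/p+1/u=1/(2v)$, $v\le2$ and $4v\le u$. Since $\varepsilon\le1$, we have $\|K_kf\|_{2u}\le2\|f\|_v$.

\emph{Step 1: the law of a particle.} For $x,y>0$ we have $x/(x+y)\le(1+x)/(1+y)$. Also, a binomial variable $Z$ with parameters $N-1$ and $P$ satisfies $\E(1+Z)^{-1}\le1/(NP)$. Apply these facts with $x=g_k(\xi_k^1)$, $y=\sum_{i\ge2}g_k(\xi_k^i)$ and $Z=\sum_{i\ge2}1_{G_k}(\xi_k^i)\le2y$. For $F\ge0$ we get
\[
\E[\hat\eta_{k+1}(F)\,|\,\F_{k-1}]\le\frac{2\,\Phi_k((1+g_k)F)}{\Phi_k(G_k)},
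\]
which is also clear for $N=1$. For $k\ge1$ let $U=K_k((1+g_k)F)$, $W=1/K_k1_{G_k}$ and $S_F=U^2+W^2$. By Jensen's inequality,
\begin{equation}\label{SF}
\E[\hat\eta_{k+1}(F)\,|\,\F_{k-1}]\le2\,\hat\eta_k(U)\,\hat\eta_k(W)\le\hat\eta_k(S_F).
\end{equation}
If $\|F\|_{u/2}\le1$, then $\|S_F\|_u\le\Gamma$ by \eqref{strong} and \eqref{PZ}. Let $d_k$ be the supremum of $\E\,\hat\eta_k(F)$ over $F\ge0$ with $\|F\|_{u/2}\le1$. Then $d_1\le\Gamma$, and
\[
\E\,\hat\eta_{k+1}(F)\le\big(\E\,\hat\eta_k(S_F^2)\big)^{1/2}\le d_k^{1/2}\|S_F\|_u
\]
shows $d_{k+1}\le\Gamma d_k^{1/2}$. Hence $\sup_kd_k\le\Gamma$. The same induction applies to $\hat\mu_k$, because $\hat\mu_{k+1}(F)\le2\mu_k(g_kF)/\mu_k(G_k)$. In particular $\E\,\eta_k(F)+\mu_k(F)\le\Gamma\|F\|_v$ for $F\ge0$.

\emph{Step 2: contraction.} Let $e_0=0$ and $e_k=\sup_{\|f\|_u\le1}\E|\hat\eta_k(f)-\hat\mu_k(f)|^2$, which is finite by Step 1. From \eqref{strong} and Step 1,
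\begin{equation}\label{pred}
\begin{split}
\E|\Phi_k(F)-\mu_k(F)|^2&\le\varepsilon^2e_k\|F\|_v^2,\\
\E|\eta_k(F)-\mu_k(F)|^2&\le(\Gamma/N+\varepsilon^2e_k)\|F\|_{2v}^2.
\end{split}
\end{equation}
Take $f$ with $\|f\|_u\le1$ and $\hat\mu_{k+1}(f)=0$; centering costs only a factor $\Gamma$. We split $\E\,\hat\eta_{k+1}(f)^2$ over three events.

On $\{\eta_k(G_k)\ge\delta/2\}$ we have $|\hat\eta_{k+1}(f)|\le4\delta^{-1}|\eta_k(g_kf)|$. Here $\mu_k(g_kf)=0$ and $\|g_kf\|_{2v}\le\gamma$. By \eqref{pred}, the contribution is at most $\Gamma(1/N+\varepsilon^2e_k)$.

The event $\{\eta_k(G_k)<\delta/2,\ \Phi_k(G_k)\ge\delta\}$ has probability at most $e^{-N\delta^2/2}$ by Hoeffding's inequality. We have $\hat\eta_{k+1}(f)^2\le N\eta_k(f^2)$ and $\E\,\eta_k(f^4)\le\Gamma$. So its contribution is at most $\Gamma Ne^{-N\delta^2/4}\le\Gamma/N$.

The event $\Omega_2=\{\Phi_k(G_k)<\delta\}$ lies in $\F_{k-1}$ and is empty for $k=0$. For $C_0$ large, \eqref{strong} and Step 1 give $\mu_k(G_k)\ge2\delta-\Gamma\varepsilon\ge3\delta/2$. Hence $\PP[\Omega_2]\le\Gamma\varepsilon^2e_k$ by \eqref{pred}. By \eqref{SF} with $F=f^2$, the contribution is at most
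\[
\E[\hat\eta_k(S_F)1_{\Omega_2}]\le\hat\mu_k(S_F)\,\PP[\Omega_2]+e_k^{1/2}\|S_F\|_u\,\PP[\Omega_2]^{1/2}\le\Gamma\varepsilon e_k.
\]

Altogether $e_{k+1}\le\Gamma/N+\Gamma\varepsilon e_k$. For $C_0$ large we have $\Gamma\varepsilon\le1/2$, so $\sup_ke_k\le2\Gamma/N$. The bound for $\eta_n$ follows from \eqref{pred}.
\end{proof}

\subsection{Sufficiency and Necessity}

Let $(P_t)$ be a semigroup of Markov kernels on a Polish space $E$, reversible with respect to a probability measure $\pi$ and strongly continuous on $L_2(\pi)$. Let $\Dir$ be its Dirichlet form and $\Ent_\pi(F)=\pi(F\log F)-\pi(F)\log\pi(F)$. The log-Sobolev constant $a^*$ is the largest $a\ge0$ such that
\[
a\,\Ent_\pi(f^2)\le2\,\Dir(f,f)\qquad\text{for all $f$ in the domain of $\Dir$}.
\]
We run the particle system with $\mu_0=\pi$ and $K_k=P_t$. Let $\mathcal G_p$ be the class of bounded positive functions with $\|g\|_{L_p(\pi)}\le2\|g\|_{L_1(\pi)}$. The worst-case error is
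\[
\err_p(N,t)=\sup\big\{\E|\hat\eta_n(A)-\hat\mu_n(A)|\ :\ n\ge1,\ A\subseteq E\text{ Borel},\ g_0,g_1,\ldots\in\mathcal G_p\big\}.
\]
In the following statements no constant depends on $E$, $\pi$ or $(P_t)$. The proofs fill the rest of the section.

\begin{thm}\label{iff}
\begin{enumerate}
\item[(a)] For every $\tau>0$ there are finite $p=p(\tau)$ and $C=C(\tau)$ such that $a^*t\ge\tau$ implies $\err_p(N,t)\le C/\sqrt N$ for all $N$.
\item[(b)] For every $p>2$ there is $C_p$ such that $a^*t\ge C_p$ implies $\err_p(N,t)\le C/\sqrt N$ for all $N$, with an absolute constant $C$.
\item[(c)] For every $p\in[2,\infty)$ there is $C_p$ such that $\err_p(N,t)<1/4$ implies $a^*t\ge(2N)^{-C_p}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{equiv}
For any $t>0$ the following are equivalent.
\begin{enumerate}
\item[(i)] A logarithmic Sobolev inequality holds, that is, $a^*>0$.
\item[(ii)] For some $p<\infty$, $\sup_N\sqrt N\err_p(N,t)<\infty$.
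\item[(iii)] For some $p<\infty$ and some $N$, $\err_p(N,t)<1/4$.
\end{enumerate}
If $2<p<\infty$ and $N$ exceeds an absolute constant, then $t^*=\inf\{t:\err_p(N,t)<1/4\}$ satisfies $(2N)^{-C_p}/a^*\le t^*\le C_p/a^*$.
\end{cor}

The corollary is immediate from the theorem. It shows that a spectral gap is not enough for this class of weights. For instance, the Langevin diffusion for the density $\frac12e^{-|x|}$ has a gap and $a^*=0$. Likewise $a^*=0$ for every Metropolis chain run in continuous time on a space without atoms.

We use two standard consequences of a logarithmic Sobolev inequality with constant $a>0$, see \cite{G75,G93,DS}. The spectral gap is at least $a$, and
\begin{equation}\label{gross}
\|P_tf\|_w\le\|f\|_v\qquad\text{if }v>1,\quad0\le w-1\le(v-1)e^{2at}.
\end{equation}
We also need the reverse inequality of Borell \cite{B} and Mossel, Oleszkiewicz and Sen \cite{MOS}. We recall its proof in the present generality, writing $\|f\|_w=\pi(f^w)^{1/w}$ also for $w<1$ and $\|f\|_0=\exp\pi(\log f)$.

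\begin{lem}\label{rev}
Let $a=a^*>0$, $v\in(0,1)$ and $1-w=(1-v)e^{2at}$. Then $\|P_t1_B\|_w\ge\pi(B)^{1/v}$.
\end{lem}

\begin{proof}
Let $\epsilon>0$ and $h=P_t(1_B+\epsilon)$, and regard $w$ as a function of $t$, so that $w'=-2a(1-w)$. For $t>0$ and $w\ne0$,
\[
\pi(h^w)\,\frac d{dt}\log\|h\|_w=\frac{w'}{w^2}\Ent_\pi(h^w)-\Dir(h^{w-1},h).
\]
The Cauchy-Schwarz inequality for $\int_y^xz^{w/2-1}dz$ gives
\[
-(x^{w-1}-y^{w-1})(x-y)\ge\frac{4(1-w)}{w^2}\,(x^{w/2}-y^{w/2})^2 .
\]
By reversibility, $-\Dir(h^{w-1},h)\ge4(1-w)w^{-2}\,\Dir(h^{w/2},h^{w/2})$. The logarithmic Sobolev inequality now shows that the derivative is nonnegative. As $t\mapsto\|h\|_w$ is continuous, $\|h\|_w\ge\|1_B+\epsilon\|_v$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff} (a) and (b)]
Take $\pi_k=\pi$ and write $a=a^*$. For (a) we may assume $\tau\le1/2$. Apply Lemma \ref{rev} with $v=1-e^{-at}$, so that $w=1-e^{at}<0$ and $1-1/w=1/v$. The reverse H\"older inequality gives $\pi(1_Ah)\ge\pi(A)^{1/v}\|h\|_w$. Together with \eqref{gross}, we obtain for $at\ge\tau$
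\begin{equation}\label{twoset}
\|P_tf\|_{2\sigma_0}\le\|f\|_2,\qquad\pi(1_AP_t1_B)\ge(\pi(A)\pi(B))^{b_0},
\end{equation}
where $\sigma_0=(1+e^{2\tau})/2$ and $b_0=(1-e^{-\tau})^{-1}$. This is Assumption \ref{mix}, and Theorem \ref{main} proves (a).

For (b) we may assume $p\le4$. Let $u,v$ be as in Theorem \ref{long} and suppose $e^{at}\ge3u$. Split $t$ into three parts, and use \eqref{gross} from $L_v$ to $L_2$, then the spectral gap, then \eqref{gross} from $L_2$ to $L_{4u}$. This and Lemma \ref{rev} with exponent $1/2$ give
\begin{equation}\label{longrun}
\|P_tf-\pi(f)\|_{4u}\le3ue^{-at}\|f\|_v,\qquad\|1/P_t1_B\|_{4u}\le\pi(B)^{-2}.
\end{equation}
So Theorem \ref{long} applies with $\gamma=2$ and $\theta=1$ once $at\ge\log(3u)+C_0\log4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff} (c)]
Assume $\err_p(N,t)<1/4$. Write $K=P_t$, let $(X_k)$ be the stationary chain with kernel $K$, and put $\rho(A)=\pi(1_AK1_A)/\pi(A)$. Constants $C$ depend only on $p$.

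\emph{Step 1: small sets are left quickly.} Let $m=\lceil2p\rceil$ and $0<\pi(A)\le\delta_1=N^{-m-1}/4$. Use in every step the weight
\[
g=1+\pi(A)^{-1/p}1_A\in\mathcal G_p.
\]
Since $\hat\eta_{k+1}\le N\eta_k$ and $K$ preserves $\pi$, we have $\E\,\hat\eta_{k+1}(A)\le N^{k+1}\pi(A)\le1/4$ for $k\le m$. By the hypothesis, $\hat\mu_{k+1}(A)\le1/2$. As $\hat\mu_{k+1}(A^c)=\mu_k(A^c)/\mu_k(g)$, it follows that $\mu_k(g)\le2$.

The operator $1_AK1_A$ is positive semidefinite on $L_2(\pi)$. Jensen's inequality for its spectral measure at $1_A$ gives $\PP[X_0,\ldots,X_m\in A]\ge\pi(A)\rho(A)^m$. Therefore
\[
2^{m+1}\ge\prod_{k=0}^m\mu_k(g)=\E\prod_{k=0}^mg(X_k)\ge\pi(A)^{1-(m+1)/p}\rho(A)^m,
\]
and $\rho(A)\le4\pi(A)^{1/(2p)}$. Since $\rho\le1$, every set of positive measure satisfies
\begin{equation}\label{sse}
\rho(A)\le L\,\pi(A)^{1/(2p)},\qquad L=4\delta_1^{-1/(2p)}\le(2N)^C.
\end{equation}

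\emph{Step 2: a defective inequality.} By \eqref{sse}, $\|P_{t/2}1_A\|_2\le L^{1/2}\pi(A)^{1/2+1/(4p)}$. Let $1/v=1/2+1/(8p)$ and $\|f\|_v=1$. Writing $|f|=\int_0^\infty1_{\{|f|>x\}}dx$, we get
\[
\|P_{t/2}f\|_2\le L^{1/2}\int_0^\infty\min(1,x^{-v})^{1/2+1/(4p)}dx=:L'\le CL^{1/2}.
\]
By duality, $P_{t/2}$ maps $L_2$ to $L_w$ with norm at most $L'$, where $1/2-1/w=1/(8p)$. For a reversible semigroup, a bound $\|P_\tau\|_{L_2\to L_w}\le L'$ with $w>2$ implies
\begin{equation}\label{defect}
\Big(\frac12-\frac1w\Big)\Ent_\pi(f^2)\le\tau\,\Dir(f,f)+\pi(f^2)\log L'.
\end{equation}
This is the standard combination of Stein interpolation with Gross' differentiation argument \cite{G93,DS}. We use it with $\tau=t/2$.

\emph{Step 3: there are no bottlenecks.} If $\pi(A)\le\delta_2=(2L)^{-2p}$, then $\rho(A)\le1/2$ by \eqref{sse}. Now let $\delta_2<\pi(A)\le1/2$. Put $x=1/(16N^2)$, and let $\ell$ be the least integer with $2^\ell x\delta_2\ge32$. We claim that
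\[
\epsilon:=\pi(1_AK1_{A^c})>\epsilon_0:=(32N^2\ell\,2^\ell)^{-1}\ge(2N)^{-C}.
\]
Suppose not. We first suppress $A$ and then favor it, by taking
\[
g_0=1_{A^c}+x1_A,\qquad g_1=\cdots=g_\ell=1+1_A .
\]
These functions lie in $\mathcal G_p$. Weight the paths of $X$ by $\prod_{k\le\ell}g_k(X_k)$. Those that stay in $A$ have total weight at least $x2^\ell(\delta_2-\ell\epsilon)\ge16$. Those that end in $A^c$ have total weight at most $1+2^\ell\ell\epsilon\le2$. So $\hat\mu_{\ell+1}(A)\ge8/9$.

On the other hand, $\xi_0^1\in A^c$ with probability at least $1/2$. Given this, all $\hat\xi_1^i$ lie in $A^c$ with probability at least $1-N^2x=15/16$. The law of $\hat\xi_k^i$ is at most $N2^{k-1}\pi$. Hence the probability that some particle jumps from $A^c$ to $A$ in the first $\ell$ moves is at most $N^22^\ell\epsilon\le1/32$. Thus $\hat\eta_{\ell+1}(A)=0$ with probability at least $7/16$, and the mean error is at least $7/18>1/4$. This contradiction proves the claim.

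\emph{Step 4: conclusion.} We have shown $\pi(1_AK1_{A^c})\ge\epsilon_0\pi(A)$ whenever $\pi(A)\le1/2$. By Cheeger's inequality \cite{LaS}, $I-K$ has spectral gap at least $\epsilon_0^2/8$. Hence
\[
\Var_\pi(f)\le8\epsilon_0^{-2}\,\pi(f(I-P_t)f)\le8\epsilon_0^{-2}\,t\,\Dir(f,f).
\]
Rothaus' lemma \cite{Ro} states that $\Ent_\pi(f^2)\le\Ent_\pi((f-\pi(f))^2)+2\Var_\pi(f)$. Applying \eqref{defect} to $f-\pi(f)$, we conclude that
\[
\Ent_\pi(f^2)\le\big(4p+8\epsilon_0^{-2}(8p\log L'+2)\big)\,t\,\Dir(f,f)\le(2N)^C\,t\,\Dir(f,f).\qedhere
\]
\end{proof}

\section{Sequential MCMC and Dimension Dependence}\label{dim}

We finally consider the setting of \cite{S}. The $\mu_k$ are equivalent probability measures on one space, $g_k=d\mu_{k+1}/d\mu_k$, and $K_k$ is a run of length $t_k$ of a $\mu_k$-reversible semigroup with log-Sobolev constant $a_k^*$. We take $\pi_k=\mu_k$.

\begin{cor}\label{smcmc}
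\begin{enumerate}
\item[(a)] For $\tau>0$ and $r\ge2$ there is $p=p(\tau,r)$ with the following property. If $a_k^*t_k\ge\tau$, $\|g_k\|_p\le\gamma$ and $\|1/g_k\|_p\le\gamma$ for all $k$, then all conclusions of Theorem \ref{main} hold with $C=C(\tau,r,\gamma)$.
\item[(b)] There is an absolute constant $C$ such that, if $\|g_k\|_4\le\gamma$, $\|1/g_k\|_1\le\gamma$ and $a_k^*t_k\ge C\log(2\gamma)$ for all $k$, then for all $n$, $N$ and $f$,
\[
\E|\eta_n(f)-\mu_n(f)|^2\le(2\gamma)^C\|f\|_{L_8(\mu_n)}^2/N.
\]
\end{enumerate}
\end{cor}

\begin{proof}
If $\|1/g_{k-1}\|_p\le\gamma$ for some $p\ge1$, H\"older's inequality gives, for $w\ge1$,
\begin{equation}\label{change}
\|F\|_{L_w(\mu_{k-1})}\le\gamma\|F\|_{L_{w(1+1/p)}(\mu_k)}.
\end{equation}
For (a) assume $\tau\le1/2$, let $\sigma_0,b_0$ be as in \eqref{twoset}, and put $\sigma=\sqrt{\sigma_0}$ and $b=4b_0$. Choose $p\ge p_0(\sigma,b,r)$ with $1+1/p\le\sigma$. Then \eqref{twoset} and \eqref{change} give \eqref{Hplus}. For $0\le F\le1$, the Cauchy-Schwarz inequality gives $\mu_{k-1}(F)\ge(\mu_k(F)/\gamma)^2$ and $\mu_k(F)\ge(\mu_{k-1}(F)/\gamma)^2$. Apply the first to $1_AK_k1_B$ and the second to $1_A$. With \eqref{twoset} this yields \eqref{Hminus} for $\theta=\gamma^{2+4b_0}$.

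For (b), \eqref{longrun} with $u=8$ and \eqref{change} with $p=1$ give \eqref{strong} with $\theta=\gamma$ and $\varepsilon=24\gamma\sup_ke^{-a_k^*t_k}$. Now apply Theorem \ref{long}.
\end{proof}

Unlike in \cite{S}, the weights may be unbounded, $N$ need not grow with $n$, and in (a) the runs may be arbitrarily short. In exchange we assume a negative moment, which cannot be dropped from (a). To see this, take $\mu_k=\mathcal N(0,\gamma^{-2k})$ with $\gamma>1$, so that $g_k\le\gamma$, and use Ornstein-Uhlenbeck kernels with correlation $\rho>1/\gamma$. In the coordinate $y=\gamma^kx$ a move is $y\mapsto\gamma\rho y+\sqrt{1-\rho^2}\,W$ with $W$ standard normal. From any state, $\min_i|y^i|$ exceeds a given level after one step with probability bounded below. From a high enough level it then grows geometrically forever with probability at least $1/2$. So for every $N$ the population escapes almost surely. This is the divergence found in \cite{CDM} for unstable linear dynamics.

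Now consider tempering, $\mu^\beta\propto e^{-\beta H}\mu^0$, on a space of dimension $d$. Suppose that the dynamics have log-Sobolev constants at least $a$ for $\beta\in[0,1]$. Suppose also that $\Lambda(\beta)=\log\mu^0(e^{-\beta H})$ is finite on $[-\beta_0,1+\beta_0]$ and that $\Lambda''(\beta)=\Var_{\mu^\beta}(H)\le Vd$ there. Take $n=\lceil\max(\sqrt{Vd},3/\beta_0)\rceil$ equal steps from $\beta=0$ to $\beta=1$. For $\beta=k/n$ with $k<n$, and for $w\in\{4,-1\}$,
\[
\log\mu_k(g_k^w)=\Lambda\big(\beta+\tfrac wn\big)-\Lambda(\beta)-w\Big(\Lambda\big(\beta+\tfrac1n\big)-\Lambda(\beta)\Big)\le\frac{w(w-1)}2 .
\]
So Corollary \ref{smcmc}(b) applies with $\gamma=e^{3/2}$. For $|f|\le1$, a root mean square error $\varepsilon$ is reached with $N=C\varepsilon^{-2}$ particles and runs of length $C/a$, where $C$ is absolute. For product measures $a$ and $V$ do not depend on $d$, and one unit of running time costs $O(d)$. The total cost is then $O(d^{3/2}\varepsilon^{-2})$, compared with order $d^3$ in \cite{S}. Ladders with $O(\sqrt d)$ levels already appear in \cite{MMS,LCV}. The new point is that neither the number of particles nor the run length depends on $n$ or $d$, even logarithmically.

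Since no constant involves the dimension, the results also hold when it is infinite. Let $\pi$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$ and let $K(x,\cdot)$ be the law of $\rho x+\sqrt{1-\rho^2}\,W$, with $W\sim\pi$ and any $\rho\in(0,1)$. For almost every pair of starting points the two transition probabilities are mutually singular, so no minorization holds on a set of positive measure. Yet \eqref{twoset} holds. If the functions $\log g_k$ are $L$-Lipschitz in the directions of $\ell^2$, Gaussian concentration gives $\|g_k\|_p\le e^{pL^2/2}\|g_k\|_1$ for every $p$. Theorem \ref{main} then applies to every such sequence of weights, for all $L$ and $\rho$.

\end{document}
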